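# On the Value of a Second Choice in Strategyproof Multi-winner Elections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well a strategyproof mechanism can elect $w$ out of $m$ candidates in a metric space whose locations it does not see. Each voter pays her distance to the nearest winner, and $\sigma$ bounds the ratio between the largest and smallest distance between candidates. First, we show that with single-candidate ballots every randomized strategyproof mechanism has distortion $\Omega(\sigma\log w)$ as soon as two candidates lose. Random Sequential Dictator matches this bound. Second, we show that one more name on the ballot can break this barrier. With $k=m-w\ge2$ losers, we construct a mechanism for top-two ballots that is strategyproof in expectation and has distortion $O(\sigma k^2\log(k\log m))$. For fixed $k$ this is $O(\sigma\log\log w)$. Some restriction on $k$ is necessary: with top-$t$ ballots, the distortion of every strategyproof mechanism is $\Omega(\sigma\log\min\{w,k/t\})$ once this minimum is large.

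## 1 Introduction

A committee election has to balance the quality of the outcome, the incentives of the voters, and the length of the ballot. In the metric model, voters and candidates are points and a voter is served by her nearest winner. Quality is measured by *distortion*, the worst-case ratio between the social cost of a mechanism and the optimum.

Auricchio, Ren, Wang and Zhang [6] studied the shortest ballot, on which a voter names only her favorite. They showed that the distortion is governed by the ratio $\sigma$ between the largest and smallest distance between candidates. Electing the $w$ most popular candidates (SNTV) has distortion at most $1+2\sigma$, but this rule is manipulable. For the strategyproof Random Sequential Dictator (RSD), they proved the bound $1+4\sigma$ when $w=2$, and $1+2(n-w)\sigma$ with $n$ voters when $w>2$. Their lower bound is less than $\sigma$ whenever $\sigma>1$, so it leaves open whether truthfulness costs more than a constant factor. They also asked what changes when voters report their top few choices.

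These two questions are linked. Without incentive constraints, longer ballots gain at most a constant factor when $w\ge3$ (Proposition 1). With incentive constraints, single-candidate ballots lose a factor of order $\log w$. When few candidates lose, as when a few of many facilities must close, a second choice reduces this factor exponentially.

### 1.1 Our Contribution and Technique Overview

Let $k=m-w$ be the number of losers. The table gives the optimal distortion of randomized strategyproof mechanisms as $w\to\infty$, with $\varepsilon>0$ fixed.

| Ballot | $k=1$ | fixed $k\ge2$ | $k\ge w^{\varepsilon}$ |
|---|---|---|---|
| favorite only | $\Theta(\sigma)$ | $\Theta(\sigma\log w)$ | $\Theta(\sigma\log w)$ |
| top two | $\Theta(\sigma)$ | between $\Omega(\sigma)$ and $O(\sigma\log\log w)$ | $\Theta(\sigma\log w)$ |

Our first result is the lower bound (Theorem 1). For single-candidate ballots it holds for every $k\ge2$. A strategyproof mechanism cannot distinguish two losers with $r$ votes in total from one loser with $r$ votes and another with none. We draw the scores from a distribution built on the Catalan numbers, under which there are fewer pairs of small total score $r$ than single candidates of score $r$. The mechanism then cannot place enough probability on cheap pairs.

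Our second and main result is the mechanism for top-two ballots (Theorem 2). It samples ballots to shortlist unpopular candidates and runs RSD on the shortlist. This alone would be manipulable, because a voter could push her second choice off the shortlist. We therefore accept the outcome only if it passes a test that such a voter cannot exploit. Otherwise we redraw the losers so that every sampled voter keeps one of her two choices. The redraw also gives a small strict reward for naming one's favorite first, which absorbs the remaining errors. The mechanism is exactly strategyproof and does not need to know $\sigma$.

### 1.2 Related Work

Procaccia and Rosenschein [17] introduced distortion, and Anshelevich et al. [3] brought it to metric spaces. Feldman et al. [11] compared ballot formats for truthful single-winner mechanisms. Top-$t$ ballots for a single winner, without incentives, are studied in [2, 14, 19].

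*Multi-winner setting.* The closest work is [6]. We use its model, its bound on distortion in terms of scores, and a variant of its independence of irrelevant candidates. Its first version [18] proves an $\Omega(\sigma)$ bound for two winners with public candidate locations. Chen et al. [9] treated a single loser. Caragiannis et al. [8] showed that, without a bound on $\sigma$, even full rankings give unbounded distortion for $w\ge3$. Truthful placement of several facilities from reported locations is studied in [7, 15]. We know of no published lower bound in the model of [6] that grows unboundedly with $w$ for fixed $\sigma$, and of no strategyproof mechanism that beats RSD by an unbounded factor when $k\ge2$.

*Tools.* The logarithmic upper bound for RSD is a direct consequence of the analysis of $k$-means++ by Arthur and Vassilvitskii [5]. The same sampling process describes an LRU cache, whose worst case was studied by Franaszek and Wagner [12]. Gross et al. [13] elect a candidate once enough sampled voters agree on it. Our redraw uses the partition idea from impartial selection [1]. Absorbing a small influence with a strictly truthful component follows Nissim et al. [16]. Our cost analysis uses the conditioning argument of priority sampling [10]. See [4] for a survey of distortion.

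## 2 Preliminaries

There are $n$ voters and a set $M$ of $m$ distinct candidates in a metric space with distance $d$. Let $d_{\max}$ and $d_{\min}$ be the largest and smallest distance between two candidates. Fix $\sigma\ge1$, and call a placement *admissible* if $d_{\max}/d_{\min}\le\sigma$.

A committee is a set $C$ of $w$ candidates, where $1\le w<m$. Its *losers* are $L=M\setminus C$, and $k=|L|=m-w$. A voter at $x$ pays $\min_{y\in C}d(x,y)$. The social cost $\mathrm{SC}(C)$ is the sum of these payments, and $\mathrm{OPT}$ is its minimum.

A *top-$t$ ballot* is an ordered list of $t$ distinct candidates. It is *truthful* if it lists the voter's $t$ nearest candidates in order, with ties broken arbitrarily. A mechanism maps ballots to a lottery over committees. It may depend on $m,w,t,\sigma$, but it does not see locations. It is *strategyproof* if, in every admissible placement, each truthful ballot minimizes the voter's expected cost whatever the others submit.

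The *distortion* of a mechanism is the supremum of $\mathbb E[\mathrm{SC}]/\mathrm{OPT}$ over all $n$, admissible placements and truthful ballots, with $0/0=1$. We write $D_t$ for the infimum of the distortion over strategyproof mechanisms for top-$t$ ballots. Clearly $D_{t+1}\le D_t$.

The *score* $n_y$ is the number of ballots that list $y$ first. We set
$$n(L)=\sum_{y\in L}n_y,\qquad \nu=\min_{|L|=k}n(L).$$

**Mechanism 1 (RSD [6]).** Read the ballots in uniformly random order and elect the first $w$ distinct first choices. Fill any remaining seats in a fixed order.

RSD is strategyproof [6]. The next three statements are known or follow quickly from known arguments. Their proofs are in Appendix A.

**Lemma 1.** *If a mechanism satisfies $\mathbb E[n(L)]\le K\nu$ on every profile, its distortion is at most $1+2\sigma K$.*

**Lemma 2.** *RSD satisfies $\mathbb E[n(L)]\le 8(\ln w+2)\nu$.*

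**Proposition 1.** *If $w\ge3$, every mechanism has distortion at least $\sigma/2$, even with full rankings and without strategyproofness. If $k=1$, then $D_1\le1+2\sigma$.*

## 3 Distortion Without a Second Choice

The main case of this section is $t=1$. The same proof handles longer ballots when there are enough losers, so we state it in general.

**Theorem 1.** *Let $t\ge1$ and $1\le v\le w-1$ be integers with $(t-1)v+2t\le k$. Then*
$$D_t\ \ge\ \frac{\sigma}{8}\Bigl(\lfloor\log_{32}(v+2)\rfloor-2\Bigr).$$

For $t\ge2$, taking $v$ as large as possible gives $D_t=\Omega(\sigma\log\min\{w,k/t\})$ once this minimum exceeds an absolute constant. For $t=1$ we may take $v=w-1$, and Lemmas 1 and 2 give a matching upper bound.

**Corollary 1.** *For all $w\ge2$ and $k\ge2$,*
$$\frac{\sigma}{8}\Bigl(\lfloor\log_{32}(w+1)\rfloor-2\Bigr)\le D_1\le1+16\sigma(\ln w+2).$$

To prove the theorem, we need a form of independence of irrelevant candidates and a family of profiles.

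**Lemma 3.** *Fix a strategyproof mechanism and a committee $C$. If a voter switches between two ballots that list only candidates outside $C$, the probability of electing $C$ does not change.*

*Proof.* Put all candidates at mutual distance $1$. Put the voter at distance $2$ from the members of $C$ and at distance $1$ from the others. Both ballots are truthful, so they give her the same expected cost. That cost is $1+\Pr[C\text{ is elected}]$. ∎

**Definition 1 (Party Profile).** Let $B=\lfloor\log_{32}(v+2)\rfloor$ and $n=(w+2)(B+1)$. Choose $v+2$ disjoint ordered lists of $t$ candidates, called *parties*, and $w-v\ge1$ further candidates, called *anchors*. This uses $w+(t-1)v+2t\le m$ candidates.

For $z\in\{0,\dots,B+1\}^{v+2}$, let $z_i$ voters submit the list of party $i$. Each anchor but one is listed first by $B+1$ voters. The last anchor is listed first by all remaining voters, who number at least $B+1$. The voters of anchors fill their other $t-1$ entries independently and uniformly at random.

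*Proof of Theorem 1.* We may assume $B\ge3$. Permuting the voters and relabeling the candidates uniformly at random preserves strategyproofness and does not increase distortion. So we may assume that the mechanism is anonymous and neutral.

Let $\mathrm{Cat}_0=1,\mathrm{Cat}_1,\dots$ be the Catalan numbers, and define
$$\mu(r)=\frac{8^r\,\mathrm{Cat}_{r-1}}{v+2}\qquad(1\le r\le B).$$
Since $\mathrm{Cat}_{r-1}\le4^{r-1}$ and $32^B\le v+2$, these numbers sum to at most $1$. Put the remaining mass on $B+1$. The Catalan recurrence gives $(v+2)(\mu*\mu)(r)\le\mu(r)$ for $r\le B$. Convolving further,
$$(v+2)\,\mu^{*j}(r)\le\mu^{*(j-1)}(r)\qquad(j\ge2,\ r\le B).\tag{1}$$

Draw $z_1,\dots,z_{v+2}$ independently from $\mu$. A party is *shut out* if none of its members is elected. Call the outcome *cheap* if all anchors are elected and the shut-out parties have at most $B$ voters in total. In a cheap outcome only $v$ seats remain for the parties, so at least two parties are shut out.

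**Step 1: the outcome is cheap with probability at most $1/2$.** For $j\ge2$ and $r\le B$, consider the profile in which the first $v+2-j$ party sizes are drawn independently from $\mu$ and the last $j$ parties have $r$ voters in total. Let $e_j(r)$ be the probability that all anchors are elected and exactly the last $j$ parties are shut out. By Lemma 3, this does not depend on how the $r$ voters are split among those parties, empty parties included.

By symmetry, the probability of a cheap outcome with exactly $j$ shut-out parties is
$$\varphi_j=\binom{v+2}{j}\sum_{r\le B}\mu^{*j}(r)\,e_j(r).$$
Now consider a second random election, in which $z_1,\dots,z_{v+1}$ are drawn from $\mu$ and $z_{v+2}=0$. There, the probability of a cheap outcome with exactly $j$ shut-out parties, one of them party $v+2$, is
$$\varphi_j^\circ=\binom{v+1}{j-1}\sum_{r\le B}\mu^{*(j-1)}(r)\,e_j(r).$$
These events are disjoint, so $\sum_j\varphi_j^\circ\le1$. Since $\binom{v+2}{j}=\frac{v+2}{j}\binom{v+1}{j-1}$, inequality (1) gives $\varphi_j\le\varphi_j^\circ/j$. Hence $\sum_{j\ge2}\varphi_j\le1/2$.

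**Step 2: choosing the metric.** In the first election, the number of parties with exactly one voter is binomial with mean $8$. By Chebyshev's inequality, it is at most $2$ with probability at most $8/36<1/4$. So there is a fixed profile with three one-voter parties on which the outcome fails to be cheap with probability at least $1/4$.

Form one cluster from these three parties. Every other party is a cluster, and every remaining candidate is a cluster by itself. Put distance $1$ inside clusters and $\sigma$ between clusters, and place each voter at her first choice. This placement is admissible and all ballots are truthful.

Elect the anchors and the first member of every party except two of the three one-voter parties. This committee costs $2$, so $\mathrm{OPT}\le2$.

If the outcome is not cheap, there are two cases. If an anchor loses, at least $B+1$ voters pay $\sigma$. Otherwise the shut-out parties have at least $B+1$ voters. At most three of them lie in the merged cluster, and the others pay $\sigma$. The expected social cost is therefore at least $(B-2)\sigma/4$, and the theorem follows. ∎

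## 4 Distortion With a Second Choice

We now show that top-two ballots escape Corollary 1 when $k$ is small.

**Theorem 2.** *For all $w\ge1$ and $k\ge2$, there is an anonymous strategyproof mechanism for top-two ballots with distortion $O(\sigma k^2\log(k\log m))$. The implied constant is absolute.*

In particular, $D_2=O(\sigma\log\log w)$ for fixed $k$, and $D_2=o(D_1)$ as $w\to\infty$ whenever $2\le k\le(\log w)^{1/3}$.

The mechanism uses the parameters
$$b=\lceil64\ln m\rceil,\qquad h=4kb,\qquad q=4kh,\qquad G=kqb=16k^3b^2,\qquad\theta=\frac{2k\ln G}{b}.$$
If $m\le kq$, RSD already proves the theorem by Lemmas 1 and 2. So assume $m>kq$.

**Mechanism 2 (Shortlist and Redraw).**

1. *List.* Make $b$ copies of every ballot. Give each copy an independent uniform time in $[0,1]$, and list the copies by time. Then append padding: for each candidate in a fixed order, $b$ fixed ballots that name it first.
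2. *Shortlist.* Read the list. Let the *count* $c_y$ be the number of ballots read that name $y$ first. Stop as soon as the *deficit* $\sum_y\max\{b-c_y,0\}$ equals $G$. Set $S=\{y:c_y<b\}$ and $Z=\{y:c_y=0\}$. The *sample* consists of the ballots read whose first choice is in $S$.
3. *Dictators.* If $|Z|\ge k$, elect the first $w$ distinct first choices in the whole list, and finish.
4. *Proposal.* Give each sample ballot an independent exponential label of mean $1$. The *clock* of $y\in S$ is the least label of a sample ballot naming $y$ first, or $\infty$ if there is none. Let $L_0$ be the $k$ members of $S$ with the largest clocks. Accept $L=L_0$ if all of the following hold:
   - (i) at least $k$ clocks exceed $\theta$;
   - (ii) $c(L_0)=\sum_{y\in L_0}c_y<b$;
   - (iii) an independent coin with success probability $1-1/b$ succeeds.
5. *Redraw.* If the proposal is rejected, draw $L$ independently from the lottery described below.

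The deficit starts at $mb>G$, falls in unit steps, and reaches $0$ by the end of the padding. So Step 2 stops, and $kq\le|S|\le G$.

**Definition 2 (Redraw Weights).** Choose a uniformly random injection of $[k]\times[q]$ into $S$, and call its rows $Q_1,\dots,Q_k$. Draw an arc $y\to y'$ if the sample contains the ballot $(y,y')$. For $y\in Q_a$, let $\deg(y)$ be the number of candidates *in the other rows* with an arc to $y$. Set
$$\omega_y=\max\{h-2c_y-\deg(y),\,0\},\qquad \omega(Q_a)=\sum_{u\in Q_a}\omega_u,\qquad g_y=\frac{\omega_y}{\omega(Q_a)}.$$
For $y$ outside the rows, set $g_y=0$.

**Lemma 4.** *For every injection, $\omega(Q_a)\ge qh/2$ for all $a$. Moreover, there is a lottery over sets $L$ with one member in each row such that $\Pr[y\in L]=g_y$ for all $y$, and no arc joins two members of $L$.*

The proof is an application of Hall's condition and appears in Appendix B. Step 5 draws the injection and then uses such a lottery, fixed in advance for each input.

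To prove strategyproofness, we first describe the effect of changing one ballot. Primes on $S,Z,c,L$ and related quantities refer to the run after the change.

**Lemma 5.** *Fix a list, and suppose that a non-padding ballot with first choice $y\in S$ is read in Step 2. Replace it by any ballot. The new sample is obtained by deleting this ballot and adding one ballot with some first choice $u\in S$, possibly $u=y$. If $u$ thereby reaches count $b$, it leaves the shortlist together with its ballots. Otherwise $S'=S$.*

*Proof.* This is clear if the replacement also names $y$ first. Suppose it names $\hat y\ne y$ first. From the changed position up to the old stopping point, the count of $y$ is below $b$, so losing a ballot raises the deficit by one. The extra ballot for $\hat y$ lowers it by at most one. Hence reading does not stop earlier.

If $\hat y\in S$, the deficit at the old stopping point is again $G$, and $u=\hat y$. Otherwise it is $G+1$, and reading continues until the next ballot with a first choice $u\in S$. ∎

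**Lemma 6.** *Fix a list and a non-padding ballot $(y,\tilde y)$ in it. Let $U=\{y\}$ or $U\supseteq\{y,\tilde y\}$. Replacing this ballot by any other does not decrease $\Pr[U\subseteq L]$.*

*Proof.* Suppose first that $|Z|\ge k$. At most $w$ distinct first choices were read in Step 2, and all of them are elected. If $y$ is elected, there is nothing to prove. If $y$ loses, the ballot comes after the stopping point and after the first $w$ distinct first choices. Replacing it changes nothing.

Now let $|Z|<k$. If the ballot is not read, replacing it changes nothing. If it is read and $y\notin S$, then $y$ is elected. So assume that it is read and $y\in S$, and let $u$ be as in Lemma 5. Then $S'\subseteq S$ and $Z'\subseteq Z\cup\{y\}$. Note that the original redraw never makes both $y$ and $\tilde y$ lose.

**Case 1: $|Z'|\ge k$.** Then $Z'=Z\cup\{y\}$ has exactly $k$ members, and $L'=Z'$. This settles $U=\{y\}$. A larger $U$ can lose in the original run only through an accepted proposal $L_0\supseteq U$. Every proposal contains $Z$, so $L_0=Z\cup\{y\}=L'$ and $U\subseteq L'$.

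**Case 2: $|Z'|<k$.** Couple the two runs. Use the same coin and the same labels, and give the added ballot the label of the deleted one. We claim:

$(*)$ *If the original run accepts $L_0$ and $y\in L_0$, then the new run accepts the same set.*

Indeed, $c'(L_0)\le c(L_0)<b$, so $L_0\subseteq S'$ and (ii) persists. The set $L_0$ as a whole gains no label, so its least clock does not decrease. No candidate in $S'\setminus L_0$ loses a label, so their clocks do not increase. Thus $L_0$ is again the proposal and (i) persists.

Claim $(*)$ settles $U\supseteq\{y,\tilde y\}$. It remains to treat $U=\{y\}$. Write
$$\Pr[y\in L]=\alpha+\rho\gamma,$$
where $\alpha$ is the probability of accepting a proposal that contains $y$, $\rho$ is the probability of rejection, and $\gamma=\mathbb E[g_y]$.

If $u=y$, only the arcs leaving $y$ can change. They affect neither Step 4 nor the weights in the row of $y$, so the probability is unchanged. Assume from now on that $u\ne y$.

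*The proposal pays for any drop in rejections.* We show that
$$\alpha'-\alpha\ \ge\ \max\{0,\ \rho-\rho'-1/G\}.\tag{2}$$
Let $\mathcal B$ be the event that (i) holds and (ii) fails in the original run. On $\mathcal B$, some member of $S$ has at least $b/k$ labels, all exceeding $\theta$. Hence
$$\Pr[\mathcal B]\le Ge^{-\theta b/k}=1/G.\tag{3}$$
Suppose that, outside $\mathcal B$, the original run rejects and the new run accepts. Then the coin succeeded, so (i) fails in the original run and holds in the new one. Only the clock of $y$ can increase. So exactly $k$ clocks exceed $\theta$ in the new run, one of them that of $y$, and the accepted set contains $y$.

This event has probability at least $\rho-\rho'-1/G$, and it is disjoint from the event in $(*)$. Both events count toward $\alpha'$, which proves (2).

*The redraw rewards truthfulness.* We show that
$$\gamma'\ge\Bigl(1+\frac1{2h+1}\Bigr)\gamma.\tag{4}$$
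Use the same injection in both runs, except that if $u$ lies in a row and leaves the shortlist, we substitute a uniformly random unused member of $S'$. One exists because $|S'|\ge kq$, and the resulting injection is uniform by symmetry. Fix the coupled injections, and suppose that $y\in Q_a$ and $\omega_y>0$.

The count of $y$ falls by one. Its degree rises by at most one, either through the added ballot or through the substitute, but not both, since the added ballot disappears when $u$ leaves. Hence
$$\omega_y'\ge\omega_y+1\ge(1+1/h)\,\omega_y.$$

The total weight of row $a$ can increase in only three ways:

- by at most $2$, from the lower count of $y$;
- by at most $b$, if $u$ leaves another row and its arcs disappear;
- by at most $h$, if the substitute enters row $a$.

The deleted ballot has its first choice in row $a$, so it never contributed to a degree in that row. The total increase is at most $2h$. By Lemma 4, the weight of the row grows by a factor of at most $1+4/q\le1+1/(2h)$. Dividing the two factors gives (4).

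Finally, $0\le\gamma\le1$, and $\rho'\ge1/b$ because of the coin. By (2) and (4),
$$\begin{aligned}(\alpha'+\rho'\gamma')-(\alpha+\rho\gamma)&\ge\gamma(\rho-\rho'-1/G)+\rho'\gamma'-\rho\gamma\\&=\rho'(\gamma'-\gamma)-\gamma/G\\&\ge\gamma\Bigl(\frac1{b(2h+1)}-\frac1G\Bigr)\ge0,\end{aligned}$$
since $b(2h+1)=8kb^2+b\le G$. ∎

The last ingredient bounds the score of the losers. The idea is that RSD now runs on at most $G$ candidates, and that a redraw is rare unless $\nu$ is large enough to pay for it. The proof is in Appendix B.

**Lemma 7.** *Mechanism 2 satisfies $\mathbb E[n(L)]=O(k^2\log G)\,\nu$ on every profile.*

*Proof of Theorem 2.* Fix a voter and a truthful ballot $(y_1,y_2)$. Extend it to an ordering $y_1,\dots,y_m$ of the candidates by their distances $d_1\le\dots\le d_m$ from her. Her cost is
$$d_1+\sum_{r=1}^{k}(d_{r+1}-d_r)\,\mathbf 1\bigl[\{y_1,\dots,y_r\}\subseteq L\bigr].$$
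Condition on the times of all copies. Starting from any report, change her $b$ copies to $(y_1,y_2)$ one at a time. By Lemma 6, no change increases the expectation of any indicator above. So the mechanism is strategyproof.

It is anonymous by construction. The distortion bound follows from Lemmas 1 and 7, since $\log G=O(\log(k\log m))$. ∎

## 5 Conclusion and Future Work

With single-candidate ballots and large $w$, the optimal strategyproof distortion jumps from $\Theta(\sigma)$ to $\Theta(\sigma\log w)$ between one loser and two. For any fixed number of losers, a second choice brings it down to $O(\sigma\log\log w)$. With $w^{\Omega(1)}$ losers, no ballot of fixed length improves on RSD by more than a constant factor.

We do not know whether the factor $\log\log w$ is necessary, even for two losers. The dependence of $D_2$ on $k$ is also open: our lower bound is logarithmic, while our upper bound has a factor $k^2$. Finally, Theorem 1 uses the secrecy of the candidate locations, and the optimal distortion may be smaller when they are public.

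## APPENDIX

## A Missing proofs in Section 2

*Proof of Lemma 1.* This is the argument of [6, Lemma 1]. Let $C^*$ be an optimal committee. A voter whose favorite is elected pays no more than under $C^*$, and any other voter pays at most $d_{\max}$ more. So $\mathrm{SC}(C)\le\mathrm{OPT}+n(L)d_{\max}$.

A voter whose favorite is outside $C^*$ is at distance at least $d_{\min}/2$ from $C^*$. There are at least $\nu$ such voters, so $\mathrm{OPT}\ge\nu d_{\min}/2$. Combining the two inequalities proves the lemma. ∎

*Proof of Lemma 2.* If at most $w$ candidates have positive score, then $n(L)=0$. Otherwise we use the following theorem from [5]. Given finitely many points in Euclidean space, choose one uniformly as a center. Choose each of $w-1$ further centers with probability proportional to its squared distance from the nearest center so far. Then the expected sum of squared distances to the nearest center is at most $8(\ln w+2)$ times the optimum for $w$ centers.

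Put the candidates at the vertices of a regular simplex with unit sides, and put one point per voter at her first choice. The procedure is then exactly RSD. Its objective is $n(L)$, and the optimum is at most $\nu$. ∎

*Proof of Proposition 1.* The first part adapts the construction of [8]. Place $w+1$ voters at distinct candidates, among them $y_1,y_2,y_3,y_4$. The voters at $y_1,y_2$ rank each other's candidate second, and so do the voters at $y_3,y_4$. In one metric $d(y_1,y_2)=1$, in another $d(y_3,y_4)=1$, and all other distances are $\sigma$. The same rankings are truthful in both metrics, and $\mathrm{OPT}=1$ in both.

Every committee omits an occupied candidate, and so costs at least $\sigma$ in one of the two metrics. Hence every lottery has expected cost at least $\sigma/2$ in one of them.

For $k=1$, reject the candidate of least score, breaking ties in a fixed order. A voter's cost depends only on whether her favorite loses, and moving her vote elsewhere cannot save it. So this rule is strategyproof, and Lemma 1 applies with $K=1$. ∎

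## B Missing proofs in Section 4

*Proof of Lemma 4.* Every member of $S$ has fewer than $b$ outgoing arcs, so the degrees in a row sum to at most $(k-1)qb$. Therefore
$$\omega(Q_a)\ge qh-2qb-(k-1)qb\ge qh/2,$$
and $g_y\le2/q$ for all $y$. If $\omega_y>0$, then $c_y+\deg(y)<h$. So $y$ is joined by an arc, in either direction, to fewer than $h$ candidates in other rows.

We build the lottery row by row. Suppose we have a random tuple from the first $a-1$ rows with the correct marginals and no arcs. Call a tuple and a candidate of $Q_a$ *compatible* if no arc joins them.

- A tuple in the support is incompatible with candidates of total $g$-mass at most $(k-1)h\cdot2/q\le1/2$.
- A candidate of positive weight is incompatible with the random tuple with probability at most $h\cdot2/q\le1/2$.

Take a nonempty set of tuples in the support. By the first fact, the candidates compatible with at least one of them have mass at least $1/2$. If the set has probability greater than $1/2$, they have mass $1$ by the second fact. So Hall's condition holds. By the max-flow min-cut theorem, the two distributions have a coupling supported on compatible pairs, which extends the lottery to row $a$. ∎

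*Proof of Lemma 7.* Let $L^*$ be a set of $k$ candidates with $n(L^*)=\nu$, and put $\Lambda=\ln(G+1)$.

Suppose first that $\nu=0$. If reading stops before the padding, then $L^*\subseteq Z$. If it stops inside the padding, every candidate of positive score already has count at least $b$. The padding fills the other candidates one at a time, so deficit $G=kqb$ is reached with exactly $kq$ candidates of count zero. In both cases Step 3 of the mechanism applies. It elects every candidate of positive score, so $n(L)=0$.

Assume now that $\nu\ge1$. Let $c_y(s)$ be the number of copies with first choice $y$ and time at most $s$. It is binomial with mean $bn_ys$. Let $H$ be the first time at which both of the following hold:

- the deficit is less than $G$;
- fewer than $k$ candidates have count zero.

Each condition remains true once it holds. At time $1$, fewer than $k$ candidates have count zero and the rest have count at least $b$. So $H\le1$, and reading stops strictly before $H$. Write $c_y^-$ for the count just before $H$, and set $c^*=c^-(L^*)$.

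**Part 1: the counts of the losers.** Condition on the times. We show that

- (a) $c_y^-<b$ for all $y\in L$, and at most $G$ candidates have $c_y^-<b$;
- (b) if $c^*=0$, then $L=L^*$;
- (c) $\mathbb E[c^-(L)]\le K_1c^*$, where $K_1=8(\ln G+2)+2k^2\ln G+2k$.

The deficit just before $H$ is at most $G$, which gives the second half of (a). Observe also that the counts in $S$ stay constant from the stopping point until the deficit drops below $G$.

If $|Z|\ge k$, it follows that $H$ is the time at which the $(w+1)$-st distinct first choice appears. Then $L$ is exactly the set of candidates with $c^-_y=0$, and (a)–(c) hold.

If $|Z|<k$, then $H$ is the time at which the deficit drops below $G$. So $c_y^-=c_y$ on $S$, and $c_y^-\ge b$ outside $S$. Since $L\subseteq S$, (a) holds and $c(L)<kb$. Since $|Z|<k$, we have $c^*\ge1$, so (b) is vacuous. If $L^*\not\subseteq S$, then $c^*\ge b$ and (c) is immediate.

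So let $L^*\subseteq S$. The proposal $L_0$ is the set of losers of RSD run on the sample, with candidate set $S$ and $|S|-k$ seats. Lemma 2 gives $\mathbb E[c(L_0)]\le8(\ln G+2)c^*$.

Condition (i) can fail only if one of the $c^*$ labels of $L^*$ is at most $\theta$. Together with (3), this bounds the probability of rejection by
$$\theta c^*+1/G+1/b\le(\theta+2/b)c^*.$$
The redraw therefore contributes at most $kb(\theta+2/b)c^*=(2k^2\ln G+2k)c^*$, which proves (c).

**Part 2: counts control scores.** Call a pair $(y,s)$ with $s\in[0,1]$ *eligible* if $c_y(s)\le b$ and at most $G$ candidates have count less than $b-1$ at time $s$. Define
$$W=\sup_{(y,s)\text{ eligible}}\frac{bn_ys}{c_y(s)+\Lambda},$$
with $\sup\emptyset=0$. We show that $\mathbb E[W]=O(1)$. We use the Chernoff bounds $\Pr[X\le\mu/2]\le e^{-\mu/8}$ and $\Pr[X\ge2\bar\mu]\le e^{-\bar\mu/3}$, valid for a binomial $X$ of mean $\mu\le\bar\mu$.

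For a set $A$ of candidates and $\lambda\ge\max\{1,\ln|A|\}$, let
$$V(A,\lambda)=\max_{y\in A}\ \sup_{s\in[0,1]}\frac{bn_ys}{c_y(s)+\lambda}.$$
Suppose $V(A,\lambda)>z\ge16$. Then for some $y\in A$ and some integer $r\ge0$, the count of $y$ is at most $r$ at the fixed time when its mean is $z(r+\lambda)$. Hence
$$\Pr[V(A,\lambda)>z]\le|A|\sum_{r\ge0}e^{-z(r+\lambda)/8}\le2e^{-z/16}.$$
So $V(A,\lambda)$ has bounded first and second moments.

Let $A$ consist of the $\min\{m,G+1\}$ candidates of lowest score. Put $V_1=V(A,\Lambda)$ and $V_2=V(M,b)$. Eligible pairs with $y\in A$ contribute at most $V_1$ to $W$, so we may assume $A\ne M$. Then at the time of any eligible pair, some member of $A$ has count at least $b-1$. Let $\bar n$ be the largest score in $A$. If $\bar n=0$, there is no eligible pair. Otherwise put $s_0=1/(4\bar n)$.

Let $\mathcal F$ be the event that, at time $s_0$, some member of $A$ has count at least $b/2$ or some candidate outside $A$ has count at most $b/8$. The mean counts at $s_0$ are at most $b/4$ in $A$ and at least $b/4$ outside $A$. Thus
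$$\Pr[\mathcal F]\le me^{-b/32}\le e^{-b/64}.$$

An eligible pair with $y\notin A$ satisfies $bn_ys\le V_2(c_y(s)+b)\le2bV_2$. Outside $\mathcal F$ it also satisfies $s>s_0$, and so $c_y(s)>b/8$. Therefore
$$W\le V_1+16V_2+2bV_2\mathbf 1_{\mathcal F}.$$
By the Cauchy–Schwarz inequality, the last term has expectation $O(be^{-b/128})=O(1)$. Hence $\mathbb E[W]=O(1)$.

**Part 3: combining the bounds.** There are $b\nu$ copies with first choice in $L^*$. For such a copy $j$, let $T_j$ be its time. Let $H_j$ be the value of $H$ when $T_j$ is replaced by $0$. Let $W_j$ be the value of $W$ when $T_j$ is replaced by a fresh independent uniform time. Then $(H_j,W_j)$ is independent of $T_j$, we have $0<H_j\le1$ almost surely, and $W_j$ is distributed as $W$.

If $T_j<H$, then $H_j=H$. Indeed, moving copy $j$ to time $0$ leaves all counts from time $T_j$ onward unchanged, and the conditions defining $H$ are monotone in time.

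Replacing $T_j$ changes each count by at most one. So by (a), for $y\in L$ and $s$ slightly below $H$, the pair $(y,s)$ is eligible in the process defining $W_j$. Letting $s$ increase to $H$ gives
$$bn_yH\le W_j\,(c_y^-+1+\Lambda)\qquad\text{for all }y\in L\text{ and all }j.$$
Sum over $y\in L$, and condition on all times, including the fresh ones. Using (b) when $c^*=0$ and (c) when $c^*\ge1$, we obtain
$$\begin{aligned}\mathbb E[n(L)\mid\text{times}]&\le\nu+(K_1+2k\Lambda)\,\frac{c^*\min_jW_j}{bH}\\&\le\nu+\frac{K_1+2k\Lambda}{b}\sum_j\frac{W_j\,\mathbf 1[T_j<H_j]}{H_j}.\end{aligned}$$
The second line uses $c^*=\sum_j\mathbf 1[T_j<H]$. Since $T_j$ is uniform and independent of $(H_j,W_j)$, each of the $b\nu$ summands has expectation $\mathbb E[W]$. Consequently
$$\mathbb E[n(L)]\le\nu\bigl(1+(K_1+2k\Lambda)\,\mathbb E[W]\bigr)=O(k^2\log G)\,\nu.\qquad∎$$
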